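# On Sandwiching Sparse Random Intersection Graphs between Erdős–Rényi Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random intersection graphs share several thresholds with Erdős–Rényi graphs, including those for $k$-connectivity and $k$-robustness. We determine exactly when they share *all* monotone properties, assuming that the edge density $q$ satisfies $q=\Omega(1/n)$ and $q=o(1)$.

For $q\le r=o(1)$, we prove that a binomial random intersection graph can be coupled inside $G(n,(1+o(1))r)$ if and only if a first-moment inequality for cliques holds. We also characterize when it can be coupled to contain $G(n,(1-o(1))q)$. Together, these results give a necessary and sufficient condition for a sandwich between two Erdős–Rényi graphs of asymptotically equal density.

For $q=\Theta(n^{-\beta})$ with $0<\beta\le1$, the condition is that the object pool has size $\omega(n^{\kappa(\beta)})$. The exponent $\kappa(\beta)$ is explicit and not monotone, and for every $\beta<1$ it is below the exponent $3$ required by earlier equivalence theorems. The results extend to uniform and general random intersection graphs whose set sizes are sufficiently concentrated around a value $\Omega((\ln n)^3)$.

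## I. Introduction

### A. Background

In a random intersection graph, each of $n$ nodes independently draws a set of objects from a pool of size $P$. Two nodes are adjacent when their sets meet. Three versions are standard.

- In the *binomial* model $G_b(n,P,p)$, a node holds each object independently with probability $p$ [2].
- In the *uniform* model $G_u(n,P,K)$, a node holds a uniformly random set of $K$ objects. This is the graph of the Eschenauer–Gligor key predistribution scheme [3].
- In the *general* model $G(n,P,\mathcal D)$, a node draws a size from a distribution $\mathcal D$ and then a uniformly random set of that size [4].

The Erdős–Rényi graph $G(n,x)$ contains each possible edge independently with probability $x$.

### B. Problem Formulation

Zhao, Yağan and Gligor [1] showed, for fixed $k$ and under suitable parameter conditions, that all three models become $k$-connected and $k$-robust at the same density as $G(n,x)$. Their one-laws for robustness come from couplings that place an Erdős–Rényi graph inside the intersection graph. Their zero-laws need a separate argument.

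We ask when couplings exist in both directions, so that every monotone property transfers at once.

**Definition 1 (Domination).** For random graphs $G_1,G_2$ on the same nodes, the *defect* $\Delta(G_1,G_2)$ is the minimum of $\mathbb P[G_1\not\subseteq G_2]$ over all couplings. We write $G_1\preceq G_2$ if $\Delta(G_1,G_2)\to0$. In [1], [9] this relation is written $\preceq_{1-o(1)}$.

**Definition 2 (Sandwich).** A random graph $G$ is *sandwiched at density $q$* if there are $\epsilon_n\to0$ and a coupling under which
$$G(n,(1-\epsilon_n)q)\subseteq G\subseteq G(n,(1+\epsilon_n)q)$$
with probability $1-o(1)$.

The holders of an object form a clique, so a sandwich is impossible if the objects create too many cliques. We prove that, for $q=\Omega(1/n)$ and $q=o(1)$, this is the only obstruction in the binomial model.

### C. Related Work

Fill, Scheinerman and Singer-Cohen [5] proved that $G_b$ is close in total variation to an Erdős–Rényi graph when $P=n^\alpha$ with $\alpha>6$. Kim, Lee and Na [7] reached $P=\omega(n^4)$. Brennan, Bresler and Nagaraj [8] reached $P=\omega(n^3)$ for densities bounded away from $1$, a result they also attribute to independent work of Bubeck, Rácz and Richey. They showed that $n^3$ is optimal at densities $\Theta(1)$ and $\Theta(1/n)$.

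The closest earlier work is that of Rybarczyk [6]. She constructed two-sided couplings, and thereby transferred monotone properties, for $P=n^\alpha$ with $\alpha\ge3$. The triangle threshold is excluded when $\alpha=3$.

For smaller pools, Rybarczyk [9] placed an Erdős–Rényi graph inside $G_b$. That coupling preserves the density when $np\to0$, and loses a factor of about $np$ when $np\to\infty$. Couplings among the three intersection models are due to Bloznelis, Jaworski and Rybarczyk [10].

Riordan [11] and Heckel [12] embedded a random $s$-uniform hypergraph among the $s$-cliques of $G(n,x)$, for fixed $s$ and densities up to slightly above the clique-factor threshold. The last step in our proof of the upper coupling is a relative of their theorem, in which an independent Erdős–Rényi graph must be embedded as well. Sandwich problems were introduced for regular graphs by Kim and Vu [13]. Bangachev and Bresler [14] treat random geometric graphs.

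We use several known ideas. The decomposition into Poisson processes of cliques appears in [5], [6], [8]. Comparing two derivatives of Russo type along a path of models goes back to work on percolation enhancements [15]. The quantities that control our comparison are extension counts in the sense of Spencer [16]. The graded clique sizes in Section V resemble those of Frieze and Reed [17].

### D. Contributions and Organization

For densities $q=\Omega(1/n)$ with $q=o(1)$, we obtain the following.

1. We characterize the densities $r$ with $q\le r=o(1)$ for which $G_b\preceq G(n,(1+o(1))r)$. The pool size is unrestricted.
2. We characterize when $G(n,(1-o(1))q)\preceq G_b$. This can hold even when almost all edges come from cliques of unbounded size.
3. We give the exact condition for a sandwich, and hence for the transfer of all monotone properties.
4. We extend these statements to the uniform and general models with concentrated set sizes of order at least $(\ln n)^3$.

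The main tool is an interpolation that exchanges random cliques for independent edges. Monotonicity makes the error of this exchange depend only on the tails of extension counts.

Section II states the results, and Section III states the lemmas. Sections IV–VI prove the theorems, Section VII proves the lemmas, and Section VIII concludes.

## II. The Results

All parameters may depend on $n$, and limits are taken as $n\to\infty$. "With high probability" means with probability $1-o(1)$. For $G_b=G_b(n,P,p)$, put
$$q=p^2P,\qquad \lambda=np,\qquad L(x)=\frac{\ln n}{\ln(1/x)},\qquad \ell_s=\binom s2 .$$
Our standing assumption is
$$q=\Omega(1/n)\quad\text{and}\quad q=o(1).\tag{1}$$
Under (1), the edge probability of $G_b$ is asymptotic to $q$. Define
$$A_s=P\cdot\mathbb P[\mathrm{Bin}(n,p)\ge s],\qquad B_s(x)=\binom ns x^{\ell_s}.$$
Thus $A_s$ is the expected number of objects with at least $s$ holders, and $B_s(x)$ is the expected number of $s$-cliques in $G(n,x)$.

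### A. Couplings from Above and from Below

**Theorem 1.** *Assume (1), and let $q\le r=o(1)$. Then $G_b\preceq G(n,(1+\epsilon)r)$ for every constant $\epsilon>0$ if and only if*
$$\limsup_{n\to\infty}\ \max_{3\le s\le n}\big\{A_s+B_s(q)-B_s((1+\epsilon)r)\big\}\le0\quad\text{for every constant }\epsilon>0.\tag{2}$$

For polynomial parameters, this identifies the smallest admissible $r$ up to a factor $1+o(1)$.

**Corollary 1.** *Let $q=\Theta(n^{-\beta})$ and $p=\Theta(n^{-\gamma})$, with constants $0<\beta\le1<\gamma$. Let $r_*$ be the largest of $q$ and the numbers*
$$\big(q^{\ell_s}+p^sP\big)^{1/\ell_s},\qquad 3\le s\le 2+\frac{2-\beta}{\gamma-1}.$$
*For $q\le r=o(1)$, condition (2) holds if and only if $r\ge(1-o(1))r_*$.*

**Theorem 2.** *Assume (1). Then $G(n,(1-\epsilon)q)\preceq G_b$ for every constant $\epsilon\in(0,1)$ if and only if*
$$\lambda\le(2+o(1))L(q),\quad\text{and }\lambda\to0\text{ along every subsequence on which }L(q)\text{ is bounded}.\tag{3}$$

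### B. The Sandwich Theorem

**Theorem 3.** *Under (1), the following are equivalent.*

*(a) $G_b$ is sandwiched at density $q$.*

*(b) For every constant $\epsilon\in(0,1)$ and every sequence $\mathcal I_n$ of monotone increasing graph properties,*
$$\mathbb P[G(n,(1-\epsilon)q)\in\mathcal I_n]-o(1)\le\mathbb P[G_b\in\mathcal I_n]\le\mathbb P[G(n,(1+\epsilon)q)\in\mathcal I_n]+o(1).$$

*(c) Condition (2) holds with $r=q$.*

**Corollary 2.** *Assume (1).*

*(a) If the mean set size $pP$ is $\omega(n)$, then $G_b$ is sandwiched at density $q$.*

*(b) If $q\le n^{-c}$ for a constant $c>0$, then $G_b$ is sandwiched at density $q$ if and only if*
$$n^sp^sP=o\big(1+n^sq^{\ell_s}\big)\quad\text{for every fixed }s\ge3 .$$

*(c) Let $q=\Theta(n^{-\beta})$ with $0<\beta\le1$, and put $m=\lfloor2/\beta\rfloor+1$. Then $G_b$ is sandwiched at density $q$ if and only if $P=\omega(n^{\kappa(\beta)})$, where*
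$$\kappa(\beta)=\max\Big\{\beta m,\ \frac{(m+1)(2-\beta)}{m-1}\Big\}.$$

### C. Uniform and General Random Intersection Graphs

**Theorem 4.** *Let $X$ have distribution $\mathcal D$. Suppose that $K=\Omega((\ln n)^3)$ and that, for some constant $C$,*
$$n\,\mathbb P\big[|X-K|>CK/\ln n\big]\to0.\tag{4}$$
*Put $p=K/P$. Then Theorems 1–3 and Corollaries 1–2 hold with $G(n,P,\mathcal D)$ in place of $G_b$. In particular, they hold for $G_u(n,P,K)$ when $K=\Omega((\ln n)^3)$.*

By Chebyshev's inequality, the variance condition of [1] implies (4) with $K=\mathbb E[X]$.

### D. A Discussion of Parameter Conditions

The exponent satisfies $2<\kappa(\beta)\le2+\beta$, and it oscillates:

| $\beta$ | $1$ | $4/5$ | $2/3$ | $10/17$ | $1/2$ |
|---|---|---|---|---|---|
| $\kappa(\beta)$ | $3$ | $12/5$ | $8/3$ | $40/17$ | $5/2$ |

Its two terms have different meanings. The first keeps the number of $m$-cliques created by single objects negligible compared with the number in $G(n,q)$. The second prevents any object from creating an $(m+1)$-clique.

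At the connectivity density $q=\Theta(\ln n/n)$, Corollary 2(b) gives the condition $P=\omega(n^3/(\ln n)^3)$. The laws of [1] hold for much smaller pools, so our sandwich does not contain them. It shows that, for those pools, their agreement with $G(n,q)$ cannot extend to all monotone properties. Whenever the sandwich exists, Theorem 3(b) covers $k$-connectivity and $k$-robustness with $k$ growing arbitrarily.

The lower coupling can exist even when $\lambda\to\infty$. For example, when $q=1/\ln n$, it preserves the density exactly up to $\lambda=(2+o(1))\ln n/\ln\ln n$.

## III. Auxiliary Lemmas

We identify graphs on $[n]$ with their edge sets and put $N=\binom n2$. The terms of a union of random graphs are always independent. Lemmas 2–5 are proved in Section VII.

### A. Couplings and Monotone Properties

**Lemma 1 (Strassen [18]).** *The defect $\Delta(G_1,G_2)$ is the maximum of $\mathbb P[G_1\in\mathcal I]-\mathbb P[G_2\in\mathcal I]$ over all families $\mathcal I$ that are closed under adding edges.*

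In particular, $\Delta$ satisfies the triangle inequality. Also $\Delta(G_1\cup H,G_2\cup H)\le\Delta(G_1,G_2)$.

If both laws are invariant under relabelling the nodes, the maximum is attained by an isomorphism-invariant family. Indeed, inclusion–exclusion shows that the union of two maximizers is a maximizer, and the union of all maximizers is invariant.

### B. Poisson Clique Graphs

To form $\mathcal C_s(\mu)$, select each $s$-set of nodes independently with probability $1-e^{-\mu}$ and turn the selected sets into cliques. The *edge rate* of this graph is $\tau=\mu\binom{n-2}{s-2}$, so that
$$N\tau=\ell_s\binom ns\mu.\tag{5}$$
Write $\mathcal E(t)=\mathcal C_2(t)=G(n,1-e^{-t})$. Rates add under unions.

For $G_b$, define
$$\mu_s=Pp^s(1-p)^{n-s},\qquad \tau_s=\mu_s\binom{n-2}{s-2}=q\,\mathbb P[\mathrm{Bin}(n-2,p)=s-2].$$
Then $\sum_{s\ge2}\tau_s=q$ and $\binom ns\mu_s\le A_s$.

Suppose that $P\to\infty$ and $\epsilon\in(0,1)$ is constant. Replacing the pool size by Poisson variables of means $(1\pm\epsilon)P$ gives
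$$\bigcup_{s\ge2}\mathcal C_s((1-\epsilon)\mu_s)\ \preceq\ G_b\ \preceq\ \bigcup_{s\ge2}\mathcal C_s((1+\epsilon)\mu_s).\tag{6}$$

### C. Exchanging Cliques for Independent Edges

Let $s\ge3$ and $\ell=\ell_s$. List the pairs in $[s]$ as $e_1,\dots,e_\ell$, and put $F_j=\{e_1,\dots,e_{j-1}\}$. For $R\sim G(n,\rho)$ and a pair $e$ of nodes, define
$$w_j=\rho^{-(j-1)}\,\mathbb P_\phi\big[\phi(F_j)\subseteq R\ \big|\ \phi(e_j)=e\big],\qquad \bar w=\frac1\ell\sum_{j=1}^{\ell}w_j,$$
where $\phi:[s]\to[n]$ is a uniformly random injection. Each $w_j$ is a function of $(e,R)$. It has mean $1$, and its law does not depend on $e$.

**Lemma 2 (Interpolation).** *Let $\mathcal C_s(\mu)$ have edge rate $\tau$, and let $t:[0,1]\to(0,\infty)$ be continuously differentiable. Let $\bar w_\theta$ denote $\bar w$ at density $\rho=1-e^{-t(\theta)}$. Then*
$$\Delta\big(\mathcal E(t(0))\cup\mathcal C_s(\mu),\ \mathcal E(t(1))\big)\le N\int_0^1\mathbb E\big(\tau\bar w_\theta-t'(\theta)\big)_+\,d\theta,$$
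$$\Delta\big(\mathcal E(t(1)),\ \mathcal E(t(0))\cup\mathcal C_s(\mu)\big)\le N\int_0^1\mathbb E\big(t'(\theta)-\tau\bar w_\theta\big)_+\,d\theta.$$

The tails of the weights are governed by
$$Z_s(\rho)=\Big(\frac{(\ln n)^7}{n\rho^{(s+1)/2}}\Big)^{s-2},$$
which decreases in $\rho$. We will often use the identity $(s+1)(s-2)/2=\ell_s-1$.

**Lemma 3.** *Fix $\epsilon\in(0,1)$. For large $n$, the following hold for all $3\le s\le\ln n$, $\rho\in(0,1)$ and $j\le\ell_s$.*

*(a) $\mathbb E(w_j-W)_+\le Wn^{-5}$, where $W=1+\epsilon+Z_s(\rho)$.*

*(b) If $j<\ell_s$, the same bound holds with $W=1+\epsilon+\rho^{1/2}Z_s(\rho)$.*

*(c) If $Z_s(\rho)\le1$, then $\mathbb P[w_j<1-\epsilon]\le n^{-5}$.*

**Lemma 4 (Exchange).** *Fix $\epsilon\in(0,1)$ and let $n$ be large. Let $3\le s\le\ln n$ and $0<\rho\le1-e^{-t}$, and let $\mathcal C_s(\mu)$ have edge rate $\tau$.*

*(a) With $W=1+\epsilon+Z_s(\rho)$,*
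$$\Delta\big(\mathcal E(t)\cup\mathcal C_s(\mu),\ \mathcal E(t+W\tau)\big)\le W\tau n^{-3}.$$

*(b) If $Z_s(\rho)\le1$, then*
$$\Delta\big(\mathcal E(t+(1-\epsilon)\tau),\ \mathcal E(t)\cup\mathcal C_s(\mu)\big)\le\tau n^{-3}.$$

We call $\mathcal E(t)$ the *reservoir*. An exchange enlarges the reservoir, which can then be used again.

### D. Consequences of the Clique Condition

**Lemma 5.** *Assume (1), $q\le r=o(1)$ and (2). Put $L=L(r)$ and $s^*=\lceil3L\rceil+1$. For large $n$, the following hold.*

*(a) We have $4\le s^*\le6L=o(\ln n)$, $A_{s^*}=o(1)$ and $\lambda\le6Lr^{0.3}$. In particular, $P\to\infty$.*

*(b) For each constant $\epsilon>0$, there is an integer $S$ with $2\le S<s^*$ such that $A_{S+1}=o(1)$ and*
$$q^{\ell_s}+\mu_s\le((1+\epsilon)r)^{\ell_s}\qquad(3\le s\le S).\tag{7}$$

We also use the following inequality, valid for $c\ge1$ and $cp\le1$:
$$\mathbb P[\mathrm{Bin}(n,cp)\ge s]\le c^s\,\mathbb P[\mathrm{Bin}(n,p)\ge s].\tag{8}$$
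To see it, retain each success independently with probability $1/c$. The first $s$ successes all survive with probability $c^{-s}$.

## IV. The Proof of Theorem 1

### A. Sufficiency

Fix $\epsilon\in(0,1/10)$. It is enough to prove $G_b\preceq G(n,(1+8\epsilon)r)$.

Take $L$ and $S$ from Lemma 5, and put $\bar\mu_s=(1+\epsilon)\mu_s$ and $\bar\tau_s=(1+\epsilon)\tau_s$. By (6) and $A_{S+1}=o(1)$,
$$G_b\preceq\mathcal E(\epsilon r+\bar\tau_2)\cup\bigcup_{s=3}^S\mathcal C_s(\bar\mu_s).$$
If $S=2$, we are done. Otherwise, we remove the clique graphs in increasing order of $s$. The reservoir always has density at least $\epsilon r/2$.

If its density is at least $\rho$, Lemma 4(a) removes size $s$ while increasing the rate by $(1+\epsilon)\bar\tau_s+\bar\tau_sZ_s(\rho)$. We call the second term the *surcharge*. It satisfies
$$\bar\tau_sZ_s(\rho)\le2\mu_s(\ln n)^{7s}\rho^{1-\ell_s}.\tag{9}$$
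The total increase in rate will be $O(r)$, so the defects from Lemma 4 sum to $o(1)$.

**Case 1: $L\ge(\ln\ln n)^2$.**

For $3\le s\le L$, we have $(s+1)/2\le2L/3$. Since $L=o(\ln n)$, this gives
$$Z_s(\epsilon r/2)\le n^{-1/3+o(1)}\le\epsilon.$$
After these sizes are removed, the rate is at most $\epsilon r+(1+2\epsilon)(1+\epsilon)q\le(1+5\epsilon)r$. Add independent edges to make it equal to $(1+5\epsilon)r$. The density is then at least $\rho=(1+\epsilon)^2r$.

For $L<s\le S$, (7) and (9) bound the surcharge by
$$2\rho(\ln n)^{7s}(1+\epsilon)^{-\ell_s}\le2^{-s}r,$$
because $s\ge(\ln\ln n)^2$. Markov's inequality and Lemma 5(a) give
$$\sum_{s>L}\tau_s\le\frac{q\lambda}{L-2}=o(q).$$
The final rate is therefore $(1+5\epsilon+o(1))r$, as required.

**Case 2: $L<(\ln\ln n)^2$.**

Write $x\lesssim y$ if $x\le y\exp((\ln\ln n)^{O(1)})$. This notation absorbs the factors $S!$, $(\ln n)^{O(S)}$ and $e^{O(S^2)}$, and it is preserved under taking $S$-th powers. Since $\ln(1/r)>\ln n/(\ln\ln n)^2$, the relation $x\lesssim r^\delta$ implies $x\to0$ for every constant $\delta>0$.

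Lemma 5(a) now gives $\lambda\to0$. Thus $\mu_s\sim qp^{s-2}$, uniformly in $s$.

*Step 1: sizes below $S$.* Put $\ell=\ell_S$ and $\xi=pr^{-(S+1)/2}$. By (7), $q\xi^{S-2}\lesssim r$. For $\rho\ge\epsilon r/2$ and $3\le s\le S$, (9) yields
$$\bar\tau_sZ_s(\rho)\lesssim q\big(\xi r^{(S-s)/2}\big)^{s-2}\lesssim
\begin{cases}r^{3/2},&s<S,\\ r,&s=S.\end{cases}\tag{10}$$
Here we used $q\xi^{s-2}\le\max\{q,q\xi^{S-2}\}\lesssim r$.

The surcharges for $s<S$ therefore sum to $o(r)$. After removing these sizes, we obtain
$$G_b\preceq G(n,\rho_0)\cup\mathcal C_S(\bar\mu_S),\qquad \rho_0=q+4\epsilon r.$$
Note that $\bar\tau_S\le2q\lambda=o(r)$. If $\bar\tau_SZ_S(\rho_0)\le\epsilon r$, one more application of Lemma 4(a) finishes the proof. Assume from now on that this inequality fails.

*Step 2: the number of largest cliques.* By this assumption and (9), $r^\ell\lesssim\mu_S$. By (7), $\mu_S\lesssim r^\ell$. Hence
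$$a=\binom nS\mu_S\quad\text{and}\quad b=n^Sr^\ell\qquad\text{satisfy}\qquad a\lesssim b\lesssim a.$$
Since $\binom n{S+1}\mu_{S+1}\le A_{S+1}=o(1)$, we have $a\lambda\lesssim1$. Also $a\le n^2q\lambda^{S-2}$. These bounds give $a^{S-1}\lesssim n^2q$, and therefore
$$b\lesssim(n^2r)^{1/(S-1)}.\tag{11}$$

*Step 3: a nonlinear path.* Put $c=2$ if $S=3$ and $\mu_3<\epsilon^3r^3$. Put $c=1$ otherwise. Define
$$\rho(\theta)=\big(\rho_0^\ell+c\bar\mu_S\theta\big)^{1/\ell}+\epsilon r\theta,\qquad t(\theta)=-\ln(1-\rho(\theta)).$$
Minkowski's inequality gives
$$\rho(1)\le(q^\ell+c\bar\mu_S)^{1/\ell}+5\epsilon r\le(1+8\epsilon)r.$$
The last step uses (7) when $c=1$, and $\mu_3<\epsilon^3r^3$ when $c=2$. In particular, $\epsilon r\le\rho(\theta)\le2r$ along the whole path.

Fix $\theta$ and write $\rho=\rho(\theta)$. Let $Y$ be the number of $S$-cliques of $R\cup\{e\}$ that contain $e$. Then
$$w_\ell=Y/\nu,\qquad \nu=\mathbb E[Y]=\binom{n-2}{S-2}\rho^{\ell-1}.$$
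Put $W=1+\epsilon+\rho^{1/2}Z_S(\rho)$. By (10), $\bar\tau_SW=o(r)$ uniformly in $\theta$. Consequently,
$$t'(\theta)\ge\rho'(\theta)\ge\epsilon r+\frac{c\bar\mu_S}{\ell\rho^{\ell-1}}\ge\bar\tau_SW+\frac{c\bar\tau_S}{\ell\nu}.$$
It follows that
$$\bar\tau_S\bar w-t'(\theta)\le\frac{\bar\tau_S}{\ell}\Big(\sum_{j<\ell}(w_j-W)+\frac{Y-c}{\nu}\Big).$$
Lemma 2, Lemma 3(b) and (5) now give
$$\Delta\big(G(n,\rho_0)\cup\mathcal C_S(\bar\mu_S),\ G(n,\rho(1))\big)\le n^{-3}+2a\max_\theta\frac{\mathbb E(Y-c)_+}{\nu}.\tag{12}$$

*Step 4: the last term of (12) tends to zero.* Suppose first that $S\ge4$. Use $(Y-1)_+\le Y(Y-1)$, and classify pairs of distinct cliques by their number $i$ of common nodes. This gives
$$\frac{\mathbb E[Y(Y-1)]}{\nu}\le\sum_{i=2}^{S-1}2^Sn^{S-i}\rho^{\ell-\ell_i}\lesssim\frac b{n^2r}+\frac{b^{2/S}}n.$$
For the last step, the logarithm of $n^{S-i}r^{\ell-\ell_i}$ is convex in $i$, so its maximum is at $i=2$ or $i=S-1$.

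By (11), $a\lesssim b\lesssim(n^2r)^{1/3}$. The last term of (12) is therefore $\lesssim(n^2r)^{-1/3}+r^{1/2}$, and it tends to zero.

Now let $S=3$. Then $Y\sim\mathrm{Bin}(n-2,\rho^2)$, so factorial moments give $\mathbb E(Y-c)_+\le\nu^{c+1}$. Put $\alpha=\mu_3/r^3$, which is $O(1)$ by (7). The last term of (12) is
$$O\big(\alpha n^3r^3(nr^2)^c\big).$$

- If $c=1$, then $\alpha\ge\epsilon^3$. Since $\mu_4\sim\mu_3^2/q$ and $q\le r$, we have $\alpha^2n^4r^5=O(A_4)=o(1)$. Thus the term is $O(\alpha n^4r^5)=o(1)$.
- If $c=2$, use (11), which gives $n^4r^5\lesssim1$. The term is then $\lesssim nr^2\lesssim n^{-3/5}$.

This proves sufficiency.

### B. Necessity

Suppose that (2) fails. Along a subsequence, there are constants $\epsilon\in(0,1)$ and $c>0$, and sizes $s=s_n\ge3$, such that
$$A_s+B_s(q)\ge B_s((1+\epsilon)r)+c.\tag{13}$$
Put $\rho=(1+\epsilon/2)r$. We show that $G_b\preceq G(n,\rho)$ fails.

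Since $q\le r$, (13) implies
$$A_s\ge c,\qquad A_s\ge\big(1-(1+\epsilon)^{-3}\big)B_s((1+\epsilon)r).\tag{14}$$
Pass to a further subsequence on which $A_s$, $B_s(q)$, $B_s(\rho)$, $B_s(\rho)/A_s$ and $\lambda$ have limits in $[0,\infty]$.

**Case 1: $B_s(\rho)=o(A_s)$.**

If $A_s$ is bounded, then $G(n,\rho)$ has no $s$-clique with high probability. But $G_b$ has one with probability at least $1-e^{-c}$.

If $A_s\to\infty$, put $j=\lfloor2B_s(\rho)\rfloor+1$. By Markov's inequality, $G(n,\rho)$ has at least $j$ cliques of size $s$ with probability at most $1/2$.

In $G_b$, with high probability at least $A_s/2$ objects have $s$ or more holders. Choose $s$ holders uniformly from each such object. The resulting sets are independent uniform $s$-sets, and each is a clique. Since $j-1\le\frac12\binom ns$, the expected number of draws needed to see $j$ distinct sets is at most $2j=o(A_s)$. Hence $G_b$ has at least $j$ cliques of size $s$ with high probability.

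**Case 2: $A_s=O(B_s(\rho))$.**

By (14), $s$ is bounded, so we may take it constant. Moreover, $A_s=\Theta(B_s(\rho))$ and $A_s\ge c$.

Suppose that $\lambda\not\to0$. Then $A_s\le P=n^2q/\lambda^2=O(n^2r)$, which gives $r=O(n^{-2/(s+1)})$. Hence $B_{s+3}(\rho)\to0$. However, a given object has at least $s+3$ holders with probability bounded away from zero. So domination fails.

Suppose instead that $\lambda\to0$. Then $P\to\infty$, $\tau_2\sim q$ and $\binom ns\mu_s\sim A_s$. By (6),
$$H:=\mathcal E((1-\epsilon/4)\tau_2)\cup\mathcal C_s((1-\epsilon/4)\mu_s)\preceq G_b.$$
Let $M$ be the expected number of $s$-cliques in the first graph plus the expected number of selected sets in the second. Since $(1-\epsilon/4)(1+\epsilon)>1+\epsilon/2$, (13) gives $M\ge(1+\delta)B_s(\rho)$ for some constant $\delta>0$.

We use two standard facts for fixed $s$ [19, Chapter 3]. If $B_s(x)\to\infty$, then $G(n,x)$ has $(1+o(1))B_s(x)$ cliques of size $s$ with high probability. If $B_s(x)\to b<\infty$, then it has none with probability tending to $e^{-b}$.

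- Let $B_s(\rho)\to\infty$. The expected number of selected sets that are also cliques of the first graph is $o(A_s)$. So, with high probability, $H$ has at least $(1-o(1))M$ cliques of size $s$, while $G(n,\rho)$ has only $(1+o(1))B_s(\rho)$.
- Let $B_s(\rho)\to b\in(0,\infty)$. Then $H$ has no $s$-clique with probability at most $e^{-(1+\delta)b}+o(1)$. For $G(n,\rho)$, this probability tends to $e^{-b}$.

In both situations, domination fails. ∎

## V. The Proof of Theorem 2

In this section $L=L(q)$. By (1), $1-o(1)\le L=o(\ln n)$.

### A. Sufficiency

Under (3), $P=n^2q/\lambda^2\to\infty$. It is enough to find, within every subsequence, a further subsequence on which the conclusion holds.

If $\lambda\to0$, then $\tau_2\sim q$, and (6) gives the conclusion. We may therefore assume that
$$L\to\infty,\qquad c\le\lambda\le(2+o(1))L$$
for a constant $c>0$.

Fix a small $\epsilon>0$. With high probability, the pool can accommodate independent batches of objects whose sizes are Poisson, with means summing to at most $(1-\epsilon)P$. The reservoir must now come from the objects themselves. We build it from small batches and then use it to exchange one large batch.

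*Step 1: building a reservoir.* For $j\ge1$, put $s_j=\max\{2,\lfloor\lambda/(6j)\rfloor\}$. An object has at least $s_j$ holders with probability bounded below, uniformly in $j$. Also $s_j\ge\lambda/(12j)$.

Take a batch of mean size $\delta_jP$. From each of its objects with at least $s_j$ holders, retain $s_j$ uniformly chosen holders. This produces a graph $\mathcal C_{s_j}(\mu)$ with edge rate at least $c_1\delta_jq/j^2$, where $c_1>0$ depends only on $c$.

Set $\delta_j=j^22^{-j}/c_1$, and thin the cliques so that the edge rate is exactly $2^{-j}q$. Choose a constant $J$ with $\sum_{j\ge J}\delta_j\le\epsilon$. We use the batches $J\le j\le j_0$, where $j_0=\max\{J,\lceil\lambda\rceil\}$.

Since $s_{j_0}=2$, batch $j_0$ gives $\mathcal E(2^{-j_0}q)$ directly. We now proceed downwards in $j$. Suppose that the reservoir has rate $2^{-j-1}q$, so that its density is at least $\rho=2^{-j-2}q$. If $s_j\ge3$, then for large $n$,
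$$\ln(1/\rho)\le2j\ln(1/q),\qquad \frac{s_j+1}2\le\frac{\lambda}{9j}\le\frac L{3j}.$$
Thus $\rho^{(s_j+1)/2}\ge n^{-2/3}$ and $Z_{s_j}(\rho)\le1$.

Lemma 4(b), with $1/2$ in place of $\epsilon$, lets batch $j$ raise the rate to $2^{-j}q$. If $s_j=2$, this is immediate. There are at most $\ln n$ steps, so the total defect is $o(1)$. These batches therefore dominate $\mathcal E(2^{-J}q)$.

*Step 2: exchanging the main batch.* Take a further batch of mean size $(1-2\epsilon)P$, and put $s_0=\lfloor(2-\epsilon)L\rfloor$. From an object with $h$ holders, retain $\min\{h,s_0\}$ uniformly chosen holders.

This produces independent Poisson clique graphs with sizes $2,\dots,s_0$. Their total edge rate is
$$(1-2\epsilon)\,q\,\mathbb E\big[g(2+\mathrm{Bin}(n-2,p))\big],\qquad g(h)=\binom{\min\{h,s_0\}}2\Big/\binom h2.$$
With high probability, $2+\mathrm{Bin}(n-2,p)\le(2+\epsilon)L$. The total edge rate is therefore at least $(1-5\epsilon)q$.

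Since $J$ is constant and $q\to0$, we have $L(2^{-J-1}q)\sim L$. Hence $Z_s(2^{-J-1}q)\le1$ for $3\le s\le s_0$. Applying Lemma 4(b) to each size gives $\mathcal E((1-6\epsilon)q)\preceq G_b$. As $\epsilon$ is arbitrary and $q\to0$, sufficiency follows.

### B. Necessity

If (3) fails, there are a constant $c>0$ and a subsequence on which one of the following holds.

- $L$ is bounded and $\lambda\ge c$. In this case, let $u$ be a sufficiently large constant.
- $L\to\infty$ and $\lambda\ge(2+c)L$. In this case, let $u=\lceil(2+c/2)L\rceil$.

In either case $u=o(\ln n)$, and there is a constant $\delta\in(0,1)$ with
$$(1-\delta)\frac{u-1}2\ge(1+\delta)L,\qquad \mathbb P[2+\mathrm{Bin}(n-2,p)\ge u]\ge\delta.$$

Put $\epsilon=\delta^2/8$ and $G'=G(n,(1-\epsilon)q)$. The expected number of $u$-sets spanning at least $(1-\delta)\ell_u$ edges of $G'$ is at most
$$n^u2^{\ell_u}q^{(1-\delta)\ell_u}\le\big(n^{-\delta+o(1)}\big)^u\to0.$$
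By averaging over $u$-subsets, with high probability every set of $h\ge u$ nodes spans at most $(1-\delta)\binom h2$ edges of $G'$. Also $|G'|\ge(1-2\epsilon)Nq$ with high probability.

Let $h_i$ be the number of holders of object $i$, and define
$$T=\sum_{i=1}^P\binom{h_i}2\big(1-\delta\,\mathbf 1[h_i\ge u]\big).$$
If $G'$ has the two properties above and $G'\subseteq G_b$, then $T\ge|G'|\ge(1-\delta^2/4)Nq$.

On the other hand, $\mathbb E[T]\le(1-\delta^2)Nq$. By Markov's inequality, every coupling satisfies
$$\mathbb P[G'\subseteq G_b]\le\frac{1-\delta^2}{1-\delta^2/4}+o(1),$$
which is bounded away from $1$. ∎

## VI. Establishing Theorems 3 and 4 and the Corollaries

### A. The Proof of Theorem 3

Clearly (a) implies (b). By Lemma 1 and the remark after it, (b) implies $G_b\preceq G(n,(1+\epsilon)q)$ for every $\epsilon>0$. Theorem 1 then gives (c).

Assume (c). Lemma 5(a) gives $\lambda=o(L(q))$, so (3) holds. Theorems 1 and 2 provide both dominations for every constant $\epsilon$. A diagonal argument provides them for some $\epsilon_n\to0$.

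To combine the two couplings, sample $G_b$ first, and then sample each Erdős–Rényi graph from its conditional law given $G_b$. This proves (a). ∎

### B. The Proofs of the Corollaries

*Corollary 1.* Here $\lambda\to0$. For fixed $s$,
$$A_s\sim\binom nsp^sP=\Theta\big(n^{2-\beta-(s-2)(\gamma-1)}\big).$$
Since $A_s$ decreases in $s$, it tends to zero uniformly for $s$ above the stated range. Those sizes impose no condition in (2). Within the range, $A_s=\Omega(1)$, so (2) is equivalent to $q^{\ell_s}+p^sP\le(1+o(1))r^{\ell_s}$. ∎

*Corollary 2(a).* Write $p=\eta q/n$, where $\eta\to0$. We have $A_s\le\binom nsqp^{s-2}$. If $nq^{(s-1)/2}\ge1$, this gives $A_s\le\eta B_s(q)$. Otherwise it gives $A_s\le\eta n^2q^{s-1}\le\eta$. So (2) holds with $r=q$.

*Corollary 2(b).* For fixed $s$ and $r=q$, the requirement in (2) is equivalent to $A_s=o(1+B_s(q))$. Since $q\le n^{-c}$, there is a fixed $s$ with $B_s(q)\to0$. The requirement for that size gives $A_s\to0$, which takes care of all larger sizes.

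We always have $A_s\le n^sp^sP$, so the displayed condition is sufficient. Conversely, (2) and Lemma 5(a) give $\lambda\to0$. Then $A_s=\Theta(n^sp^sP)$ for fixed $s$, so the condition is necessary.

*Corollary 2(c).* For $3\le s\le m$, we have $B_s(q)=\Omega(1)$, and the condition in (b) reads $p=o(q^{(s+1)/2})$. The strongest case is $s=m$, which is equivalent to $P=\omega(n^{\beta m})$.

For $s>m$, we have $B_s(q)\to0$, and the condition reads $n^2q\lambda^{s-2}\to0$. The strongest case is $s=m+1$, which is equivalent to $P=\omega(n^{(m+1)(2-\beta)/(m-1)})$. ∎

### C. The Proof of Theorem 4

We use the coupling of [10]. Put $p_\pm=p(1\pm C'/\ln n)$ for a large constant $C'$. Give each node an independent uniform ordering of the pool. Construct its three object sets as initial segments of lengths $\mathrm{Bin}(P,p_-)$, $X$ and $\mathrm{Bin}(P,p_+)$.

By Chernoff's inequality, $K=\Omega((\ln n)^3)$ and (4), these lengths are in increasing order at every node with high probability. Hence
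$$G_b(n,P,p_-)\preceq G(n,P,\mathcal D)\preceq G_b(n,P,p_+).\tag{15}$$

It remains to check that our conditions are stable under such changes of $p$. This is clear for (3).

Suppose that $(p,r)$ satisfies (2). Let $\tilde p=p(1+O(1/\ln n))$ and $\tilde q=\tilde p^2P$, and let $\tilde r\sim r$ with $\tilde r\ge\tilde q$. Write $\tilde A_s$ for the corresponding expectation, and put $c=\max\{1,\tilde p/p\}$.

For $3\le s\le s^*$, (8) gives $\tilde A_s\le c^sA_s$. Here $c^s=1+o(1)$ and $c^s\le c^{2\ell_s}$. Therefore, uniformly in these $s$,
$$\begin{aligned}\tilde A_s+B_s(\tilde q)&\le c^s\big(B_s((1+\epsilon)r)-B_s(q)\big)+c^{2\ell_s}B_s(q)+o(1)\\&\le B_s(c^2(1+\epsilon)r)+o(1)\\&\le B_s((1+2\epsilon)\tilde r)+o(1).\end{aligned}$$
For $s>s^*$, we have $\tilde A_s\le\tilde A_{s^*}=o(1)$. So $(\tilde p,\tilde r)$ satisfies (2). The same argument applies with the two pairs interchanged.

By (15), both directions of Theorems 1 and 2 now pass to $G(n,P,\mathcal D)$. Theorem 3 and the corollaries follow as before. ∎

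## VII. Establishing the Lemmas in Section III

### A. The Proof of Lemma 2

Let $f$ be an increasing function from graphs to $[0,1]$. Put $D_ef(G)=f(G\cup\{e\})-f(G)$, so that $0\le D_ef\le1$.

Let $R\sim G(n,\rho)$. For a fixed edge set $F$, the graph $R\cup F$ has the law of $R$ conditioned on $F\subseteq R$. Thus, for any function $g$,
$$\mathbb E[g(R\cup F)]=\rho^{-|F|}\,\mathbb E\big[g(R)\mathbf 1[F\subseteq R]\big].$$

Let $Q$ be the clique on the image of a uniform injection $\phi:[s]\to[n]$, and let $e$ be a uniform pair of nodes. Adding the edges of $Q$ one at a time gives
$$\begin{aligned}\mathbb E[f(R\cup Q)-f(R)]&=\sum_{j=1}^{\ell}\mathbb E\big[D_{\phi(e_j)}f(R\cup\phi(F_j))\big]\\&=\sum_{j=1}^\ell\mathbb E[w_j\,D_ef(R)]\\&=\ell\,\mathbb E[\bar w\,D_ef(R)].\end{aligned}\tag{16}$$

Now consider $G_\theta=\mathcal E(t(\theta))\cup\mathcal C_s((1-\theta)\mu)$. If an edge set is added with probability $1-e^{-x}$, the derivative of $\mathbb E f$ in $x$ is the expected gain from adding that set to the graph. Hence
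$$\frac d{d\theta}\mathbb E f(G_\theta)=Nt'(\theta)\,\mathbb E[D_ef(G_\theta)]-\mu\binom ns\mathbb E[f(G_\theta\cup Q)-f(G_\theta)].$$

Condition on the clique part $H$ of $G_\theta$, and apply (16) to the function $f(\cdot\cup H)$. Using (5), we obtain
$$\frac d{d\theta}\mathbb E f(G_\theta)=N\,\mathbb E\big[(t'(\theta)-\tau\bar w_\theta)\,D_ef(G_\theta)\big].$$
Since $0\le D_ef\le1$, this derivative lies between $-N\mathbb E(\tau\bar w_\theta-t'(\theta))_+$ and $N\mathbb E(t'(\theta)-\tau\bar w_\theta)_+$. Integrating over $\theta$ and applying Lemma 1 proves both bounds. ∎

### B. The Proof of Lemma 3

Put $k=\lceil(\ln n)^2\rceil$. Let $\phi_1,\dots,\phi_k$ be independent uniform injections that map $e_j$ onto $e$. Let $o_i$ be the number of edges of $\phi_i(F_j)$ that belong to an earlier image. Then
$$\mathbb E[w_j^k]=\mathbb E\prod_{i=1}^k\rho^{-o_i}.$$

Condition on $\phi_1,\dots,\phi_{i-1}$. The probability that exactly $u$ vertices of $[s]\setminus e_j$ are mapped to previously used nodes is at most
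$$\binom{s-2}u\Big(\frac{ks}{n-2}\Big)^u\le\Big(\frac{(\ln n)^5}n\Big)^u.$$
On that event, $o_i\le\binom{u+2}2-1=u(u+3)/2$, because $e_j\notin F_j$. In particular, $o_i=0$ when $u=0$.

Put $z=(\ln n)^7/(n\rho^{(s+1)/2})$. The cases $u\ge1$ contribute at most
$$\sum_{u=1}^{s-2}\Big(\frac{(\ln n)^5}{n\rho^{(u+3)/2}}\Big)^u\le\sum_{u=1}^{s-2}\Big(\frac z{(\ln n)^2}\Big)^u\le\frac{2(1+Z_s(\rho))}{(\ln n)^2}=:\sigma\tag{17}$$
to the conditional expectation of $\rho^{-o_i}$. Therefore $\|w_j\|_k\le1+\sigma$.

If $j<\ell_s$, each term gains a factor $\rho^{1/2}$ or better. For $u<s-2$, this follows from $(u+3)/2\le s/2$. For $u=s-2$, it follows from $|F_j|\le\ell_s-2$. Thus $\|w_j\|_k\le1+\rho^{1/2}\sigma$.

In both (a) and (b), it follows that $W\ge(1+\epsilon/2)\|w_j\|_k$ for large $n$. Hence
$$\mathbb E(w_j-W)_+\le\frac{\mathbb E[w_j^k]}{W^{k-1}}\le W(1+\epsilon/2)^{-k}\le Wn^{-5}.$$

For (c), the case $j=1$ is trivial because $w_1=1$. For $j>1$, we use Janson's inequality [19, Theorem 2.14]. Let $U$ be a sum of indicators, each asserting that a prescribed nonempty edge set lies in $G(n,\rho)$. Let $D$ be the sum of $\mathbb E[II']$ over ordered pairs of these indicators whose edge sets meet, including equal pairs. The inequality states that
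$$\mathbb P[U\le(1-\epsilon)\mathbb EU]\le\exp\big(-\epsilon^2(\mathbb EU)^2/(2D)\big).$$

Let $U$ count the injections $\phi$ with $\phi(e_j)=e$ and $\phi(F_j)\subseteq R$, so that $w_j=U/\mathbb EU$. Two images can share an edge only when $u\ge1$. Thus (17) gives
$$D/(\mathbb EU)^2\le\sigma\le4/(\ln n)^2.$$
The probability in (c) is at most $\exp(-\epsilon^2(\ln n)^2/8)\le n^{-5}$. ∎

### C. The Proof of Lemma 4

For (a), apply Lemma 2 with the path $t+\theta W\tau$. The density along the path is at least $\rho$, and $Z_s$ is decreasing. Lemma 3(a) and convexity therefore bound the integrand by $W\tau n^{-5}$.

For (b), use the path $t+\theta(1-\epsilon)\tau$. The integrand is at most $\tau\max_j\mathbb P[w_j<1-\epsilon]$, which is at most $\tau n^{-5}$ by Lemma 3(c). ∎

### D. The Proof of Lemma 5

(a) The bounds on $s^*$ follow from $1-o(1)\le L=o(\ln n)$. For constant $\epsilon$,
$$B_{s^*}((1+\epsilon)r)\le\big(n((1+\epsilon)r)^{3L/2}\big)^{s^*}=\big(n^{-1/2+o(1)}\big)^{s^*}\to0.$$
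So (2) gives $A_{s^*}\to0$.

An integer mean of a binomial variable is a median, so $\mathbb P[\mathrm{Bin}(n,s^*/n)\ge s^*]\ge1/2$. It follows that $\lambda<s^*$ for large $n$. Applying (8) with $c=s^*/\lambda$ gives
$$A_{s^*}\ge\frac P2\Big(\frac\lambda{s^*}\Big)^{s^*}=\frac{n^2q}{2(s^*)^2}\Big(\frac\lambda{s^*}\Big)^{s^*-2}.$$
By (1), $(\lambda/s^*)^{s^*-2}\le n^{-0.9}$. Since $s^*-2\le3L$, we obtain
$$\lambda\le s^*n^{-0.3/L}\le6Lr^{0.3}.$$
Finally, $P=n^2q/\lambda^2\to\infty$.

(b) By (2), there is $\eta\to0$ with $\eta>A_{s^*}$ such that
$$A_s+B_s(q)\le B_s((1+\epsilon/2)r)+\eta^2\qquad(s\ge3).$$
Let $S$ be the largest $s\ge3$ with $A_s\ge\eta$, or put $S=2$ if there is none. Then $S<s^*$ and $A_{S+1}<\eta$.

For $3\le s\le S$, we have $\eta^2\le\eta A_s$ and $\binom ns\mu_s\le A_s$. Hence
$$(1-\eta)\mu_s+q^{\ell_s}\le((1+\epsilon/2)r)^{\ell_s},$$
which implies (7) for large $n$. ∎

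## VIII. Conclusion and Future Work

At every vanishing density $q=\Omega(1/n)$, expected clique counts decide whether a binomial random intersection graph can be sandwiched between Erdős–Rényi graphs of asymptotically the same density. They also determine which larger vanishing densities dominate it. The same holds for the uniform and general models under the conditions of Theorem 4.

Our couplings are obtained by duality, and it would be useful to construct them efficiently. Another direction is to allow widely spread set sizes, where the natural comparison is with an inhomogeneous graph with independent edges.
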